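\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\neff}{n_{\rm eff}}
\newcommand{\Teff}{T_{\rm eff}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Model Collapse over Arbitrarily Many Generations:\\ A Uniform Formula for Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model collapse is the loss of accuracy along a chain of models, each trained on labels produced by its predecessor. For chains of ridge or minimum-norm regressions on fresh inputs, we prove a formula for the test error whose \emph{relative} error is $O(T^{-1/2})$ with $T$ samples per fit, \emph{uniformly in the number $n$ of generations}. The bound does not depend on the dimension, the condition number, the target or the noise levels. It holds away from the interpolation threshold, for a class of designs that includes all centered log-concave distributions. For Gaussian designs it improves to $O(T^{-1})$, and both rates are optimal. Under a power-law spectrum with exponent $\beta$, we deduce the scaling law of over-parametrized generators for every $n$, and the optimal downstream regularization. The error of a noisy interpolating chain grows like $n^{1-1/\beta}$, with an explicit constant, and saturates after about $T^\beta$ generations.
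\end{abstract}

\section{Introduction}
\emph{Model collapse} occurs when the outputs of one model become the training data of the next, so that errors are handed down and accumulate \citep{shumailov}. \citet{dfk} introduced a regression model of this process. A linear labeller is refitted $n$ times, each time on $T_0$ noisy examples labelled by its previous version. A downstream ridge predictor is then trained on $T$ examples from the last version and tested against the truth. For Gaussian inputs in $\R^d$ with well-conditioned covariance, their main theorem splits the test error as
\begin{equation}\label{eq:dfk}
E_{test}\simeq \widetilde{Bias}+Var+n\sigma_0^2\rho ,
\end{equation}
where $\sigma_0^2$ is the label noise of the generators. They compute $\rho$ when $T_0\ge d$, or when all generations share one design matrix. In both cases, nothing is forgotten after the first fit.

The remaining case is that of over-parametrized generators with fresh inputs. Each fit then erases part of the signal and part of the inherited noise. Its effect is described by a known deterministic equivalent, which can be iterated a prescribed number of times \citep{ildiz,wys}. Collapse, however, can be slow. Under a power-law spectrum with exponent $\beta>1$ it takes about $T_0^\beta$ generations, while the description of a single fit cannot in general be more accurate than $1/T_0$. Adding up the errors of the individual fits therefore gives nothing on the relevant time scale. In this work we show that these errors do not add up.

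\paragraph{Summary of Main Contributions.} We keep the process of \citet{dfk}, and additionally allow non-Gaussian inputs and regularized generators.

\emph{(1) A Test Error Formula for All Generations at Once.} Theorem~\ref{thm:main} gives an explicit deterministic quantity $\cE_n$ such that
\[
|E_{test}-\cE_n|\le \frac{C}{\sqrt{\min(T,T_0)}}\,\cE_n\qquad\text{for every }n\ge0 .
\]
The constant depends only on the class of designs and on the distance to the interpolation threshold. For independent sub-Gaussian coordinates the square root can be removed. Neither rate can be improved (Proposition~\ref{prop:sharp}). The theorem evaluates every term of \eqref{eq:dfk}, and it allows $n\to\infty$ at fixed sample sizes, which gives the final level of collapse in closed form (Theorem~\ref{thm:level}).

\emph{(2) Scaling Laws for Over-Parametrized Generators.} The scaling law of \citet{dfk} is stated for $T_0\ge d+2$. Theorem~\ref{thm:scaling} gives the law when $d$ is arbitrarily larger than the sample sizes, for every $n$. With interpolating generators, the best downstream ridge predictor behaves as if it had $\min(T_0/n,\,T/n^{1-1/\beta})$ clean samples (Corollary~\ref{cor:opt}). Theorem~\ref{thm:curve} gives the collapse curve with its exact constant.

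\section{Review of Literature}
\paragraph{Model Collapse.} Much of the work that followed \citet{dfk} changes the training process, by accumulating data \citep{gerstgrasser} or by mixing real and synthetic labels \citep{strong,garg}. We study the original process, in which each dataset replaces the previous one.

\paragraph{Distillation and Self-Training.} The closest work is \citet{wys}. They derive a deterministic recursion for the risk of iterated ridge regression on fresh inputs, and prove concentration around it. Their setting has Gaussian designs, uniformly well-conditioned covariances, a prescribed number of iterations, and noise in the first fit only. Our recursion \eqref{eq:rec} is theirs with a noise term added at every step, and we do not claim its form as new. For two stages, \citet{ildiz} treat well-conditioned Gaussian designs, and \citet{wcmm} obtain a dimension-free equivalent for random features. Both bounds are additive. These three papers give high-probability statements and allow the stages to differ in ways that we do not. What is new here is a relative error bound that is uniform in $n$, together with its consequences for long chains.

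\paragraph{Ridge Regression with Random Design.} The formula for a single fit is classical \citep{hastie,bach}, and dimension-free multiplicative versions are due to \citet{cheng} and \citet{ms}. Rates under source and capacity conditions are in \citet{caponnetto} and \citet{cui}. Our proof uses the leave-one-out method \citep{bai}, and the PAC-Bayesian approach to smallest eigenvalues of \citet{oliveira} and \citet{mourtada}. It also borrows two ideas from the study of iterations: renewal equations for the risk, as in the analysis of SGD by \citet{paquette}, and discrete maximal regularity \citep{blunck}, of which we need only the elementary self-adjoint case.

\section{Theoretical Setup}\label{sec:setup}
\textbf{Notations.} We write $|u|$ for the Euclidean norm and $\|u\|_\Sigma=|\Sigma^{1/2}u|$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The constant $C$ may change from line to line. It depends only on the constants in the assumptions in force, as do the constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$. We write $f\simeq g$ when $f/g\to1$.

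\medskip\noindent\textbf{Data Distribution.} The input is $x=\Sigma^{1/2}z\in\R^d$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, $\E z=0$ and $\E zz^\top=I$. We assume the following throughout.
\begin{itemize}
\item[(D1)] For every $p\ge2$ there is $K_p$ such that $\|z^\top Bz-\tr B\|_{L^p}\le K_p\|B\|_F$ for all matrices $B$.
\item[(D2)] For every $k\le d$, the orthogonal projection of $z$ onto any $k$-dimensional subspace has a density bounded by $K^k$.
\end{itemize}
Both conditions hold, with constants independent of $d$, if $z$ has independent, uniformly sub-Gaussian coordinates with uniformly bounded densities \citep{rv13,rv15}. We call this the \emph{product case}. It contains the Gaussian design. They also hold with absolute constants for every isotropic log-concave $z$. There, (D1) follows from the bound $\operatorname{Var}(z^\top Bz)\le C\|B\|_F^2$ of \citet{letwin} and the equivalence of moments of polynomials \citep{cw}, and (D2) is the slicing theorem \citep{kl} applied to the marginals. Set
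\[
\eps_T:=T^{-1}\ \text{ in the product case},\qquad \eps_T:=T^{-1/2}\ \text{ otherwise}.
\]

\noindent\textbf{Fake Data-Generation Process.} For a matrix $X$ with $T$ rows, let $\operatorname{Fit}_\lambda(X,Y)=(X^\top X+T\lambda I)^{-1}X^\top Y$ if $\lambda>0$, and $\operatorname{Fit}_0(X,Y)=X^\dagger Y$. Starting from the true parameter $\widehat w_0=w_0$, define
\[
\widehat w_{m+1}=\operatorname{Fit}_{\lambda_0}(X_m,\,X_m\widehat w_m+E_m),\qquad m\ge0 .
\]
Here $X_m$ has $T_0$ iid rows distributed as $x$, and $E_m$ has iid centered entries of variance $\sigma_0^2$. The number $\lambda_0\ge0$ is the ridge parameter of the generators. \citet{dfk} take $\lambda_0=0$.

\medskip\noindent\textbf{The Downstream Model.} With a design $X$ of $T$ rows, noise $E$ of variance $\sigma^2$ and $\lambda\ge0$, let
\[
\widehat w_n^{pred}=\operatorname{Fit}_\lambda(X,\,X\widehat w_n+E),\qquad E_{test}(\widehat w):=\E\|\widehat w-w_0\|_\Sigma^2 .
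\]
All designs and noise vectors are independent.

\medskip\noindent\textbf{Random Matrix Equivalents.} Let $\df_k(t)=\tr\Sigma^k(\Sigma+tI)^{-k}$. For $\lambda>0$, let $\kappa(\lambda,T)$ be the positive solution of $\kappa-\lambda=\kappa\,\df_1(\kappa)/T$. It increases with $\lambda$, and $\kappa(0,T)$ denotes its limit at $0$, which is positive exactly when $d>T$. Put
\[
\kappa=\kappa(\lambda,T),\quad S=\Sigma(\Sigma+\kappa I)^{-1},\quad \bar S=I-S,\quad \Delta=T-\df_2(\kappa),\quad \psi=\df_2(\kappa)/\Delta .
\]
Note that $\tr S\le T$. Define $\kappa_0,S_0,\bar S_0,\Delta_0$ in the same way from $(\lambda_0,T_0)$. Our only condition on the spectrum keeps the denominators of the classical formula away from zero:
\begin{itemize}
\item[(M)] $\Delta\ge\delta T$ and $\Delta_0\ge\delta T_0$ for a constant $\delta\in(0,1)$.
\end{itemize}
Since $\df_2(\kappa)\le\min(d,\|S\|T)$, this holds for well-conditioned $\Sigma$ unless a ridge parameter is near $0$ and the corresponding sample size is near $d$. It also holds for power-law spectra (Lemma~\ref{lm:power}).

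\section{Exact Test Error Characterization}\label{sec:exact}
The results of this section are proved in Appendix~\ref{app:A}.

\subsection{Warm-up: A Single Generation}
In the coordinates $\theta=\Sigma^{1/2}w$, one fit is a random affine map:
\[
\Sigma^{1/2}\operatorname{Fit}_\lambda(X,Xw+E)=F\theta+GE ,
\]
where $F$ and $G$ depend only on $X$. We need the following operator form of the usual deterministic equivalent.

\begin{proposition}\label{prop:one}
Let $\lambda>0$, $\Delta\ge\delta T$ and $T\ge C$. Then $F=S-SW\bar S$ for a \emph{symmetric} random matrix $W$, and:
\begin{itemize}
\item[(i)] $\|\E W\|\le C\eps_T$;
\item[(ii)] $\big\|\E[WUW]-\frac{\tr U}{\Delta}I\big\|\le C\eps_T\big(\|U\|+\frac{\tr U}{T}\big)$ for every deterministic $U\succeq0$;
\item[(iii)] $\E[GG^\top]=S\,\Xi\,S$, where $\|\Delta\,\Xi-I\|\le C\eps_T$.
\end{itemize}
\end{proposition}

Thus a fit shrinks $\theta$ by $S$ and adds an error of covariance about $(\sigma^2+|\bar S\theta|^2)S^2/\Delta$. The part $\bar S\theta$ that is not learned acts as extra label noise.

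\subsection{Main Result I: A Formula Uniform in the Number of Generations}
Define matrices $V_m$ and numbers $g_m$ by $V_0=0$ and
\begin{equation}\label{eq:rec}
g_m=\sigma_0^2+\|\bar S_0S_0^mw_0\|_\Sigma^2+\tr\bar S_0^2V_m,\qquad V_{m+1}=S_0^2\Big(V_m+\frac{g_m}{\Delta_0}I\Big),
\end{equation}
and let
\begin{equation}\label{eq:formula}
\cE_n:=\|(I-SS_0^n)w_0\|_\Sigma^2+\psi\big(\sigma^2+\|\bar SS_0^nw_0\|_\Sigma^2\big)+\tr\,(S^2+\psi\bar S^2)V_n .
\end{equation}
The three terms are the forgotten signal, the fluctuation of the downstream fit, and the fluctuation inherited from the generators.

\begin{theorem}\label{thm:main}
Assume \textup{(D1)}, \textup{(D2)} and \textup{(M)}. There is a constant $C$, depending only on $\delta$ and the constants of the design, such that if $\min(T,T_0)\ge C$, then
\[
\big|E_{test}(\widehat w_n^{pred})-\cE_n\big|\le C(\eps_T+\eps_{T_0})\,\cE_n\qquad\text{for every }n\ge0 .
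\]
In particular, $C$ does not depend on $n$, $d$, $\Sigma$, $w_0$, or $\sigma,\sigma_0,\lambda,\lambda_0\ge0$.
\end{theorem}

Two facts prevent the errors from accumulating. First, the mean map $\E F$ need not commute with $\Sigma$, but it is self-adjoint for an inner product close to the Euclidean one. This controls all its powers at once. Second, the noise that re-enters the chain through $\bar S_0\theta$ obeys a renewal equation whose kernel has mass at most $1/2$, whatever the spectrum.

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:main} is false with $o(T^{-1})$ in place of $\eps_T$ for Gaussian designs. It is false with $o(T^{-1/2})$ in place of $\eps_T$ for the class \textup{(D1)--(D2)}.
\end{proposition}

\paragraph{Earlier Formulae as Special Cases.} For $n=0$, \eqref{eq:formula} is the classical formula. If $\lambda_0=0$ and $T_0>d$, then $S_0=I$ and $V_n=n\sigma_0^2I/(T_0-d)$, which gives the under-parametrized case of \eqref{eq:dfk}. If ridgeless generators share one design, then $\widehat w_n=X_0^\dagger(X_0w_0+\sum_{m<n}E_m)$. This is a single generation with noise variance $n\sigma_0^2$, and the theorem gives the value $\rho=\tr(S^2+\psi\bar S^2)S_0^2/\Delta_0$ found by \citet{dfk}.

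\begin{remark}\label{rm:bias}
For the bias with general $\Sigma$, \citet{dfk} state the asymptotic inequality $\widetilde{Bias}\ge Bias+\Delta Bias$. With $\sigma=\sigma_0=0$ and a common downstream design, these three terms are $E_{test}(\widehat w_n^{pred})$, $E_{test}(\widehat w_0^{pred})$ and $\E\|\widehat w_n^{pred}-\widehat w_0^{pred}\|_\Sigma^2$. Our estimates give
\[
\widetilde{Bias}-Bias-\Delta Bias=2w_0^\top\Sigma(I-S_0^n)\bar S(S-\psi\bar S)w_0+O(\eps_T+\eps_{T_0})\|w_0\|_\Sigma^2 ,
\]
so the inequality can fail for anisotropic $\Sigma$. Let half of the eigenvalues equal $1$ and half equal $4$, with $T=T_0=d/2$, $\lambda_0=0$ and $\lambda\to0$. Then $\kappa=\kappa_0=2$ and $\psi=5/4$. For a unit vector $w_0$ with $\Sigma w_0=w_0$, the main term is $-\frac23(1-3^{-n})$.
\end{remark}

\begin{remark}\label{rm:noise}
If generation $m$ has its own noise variance $\sigma_m^2$, put $\sigma_m^2$ in place of $\sigma_0^2$ in $g_m$. The error is then at most $C(\eps_T+\eps_{T_0})(\cE_n+\sum_{m<n}\sigma_m^2)$. For self-training, where $\sigma_m=0$ for $m\ge1$, this bound is again uniform in $n$.
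\end{remark}

\subsection{Main Result II: How Far the Collapse Goes}
\begin{theorem}\label{thm:level}
In the setting of Theorem~\ref{thm:main}, uniformly in $n$,
\begin{equation}\label{eq:order}
E_{test}(\widehat w_n^{pred})\asymp\|(I-SS_0^n)w_0\|_\Sigma^2+\frac{\sigma^2\df_2(\kappa)}T+\frac{\sigma_0^2}{T_0}\sum_{k=1}^n\tr S_0^{2k}\Big(S^2+\frac{\df_2(\kappa)}TI\Big).
\end{equation}
If $\kappa_0>0$, then the upper and lower limits of $E_{test}(\widehat w_n^{pred})$ as $n\to\infty$ both equal
\[
\big(1+O(\eps_T+\eps_{T_0})\big)\Big[\|w_0\|_\Sigma^2+\psi\sigma^2+\frac{\sigma_0^2}{\kappa_0\Delta_\infty}\tr\,(S^2+\psi\bar S^2)\Sigma^2(2\Sigma+\kappa_0I)^{-1}\Big],
\]
where $\Delta_\infty:=T_0-2\,\df_1(\kappa_0)+\df_1(\kappa_0/2)$.
\end{theorem}

Noise that entered $k$ generations ago is discounted by $S_0^{2k}$. Unbounded linear growth in $n$ therefore occurs only for generators that are both unregularized and under-parametrized.

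\section{The Case of Heavy Tails (Power Law)}\label{sec:power}
Let $c_j$ be the coordinate of $w_0$ along the $j$th eigenvector of $\Sigma$. We use the capacity and source conditions
\begin{equation}\label{eq:pl}
\lambda_j\asymp j^{-\beta},\qquad \lambda_jc_j^2\asymp j^{-1-2\beta r}\qquad(1\le j\le d),
\end{equation}
where $\beta>1$ and $r>0$. We exclude $r=1$ to avoid a logarithm, and put $\underline r=\min(r,1)$. The proofs are in Appendix~\ref{app:B}.

\subsection{Main Result III: Scaling Laws for Over-Parametrized Generators}
\begin{theorem}\label{thm:scaling}
Assume \eqref{eq:pl}, $C\le T,T_0\le d/2$ and $\lambda,\lambda_0\in[0,1]$. Then $\kappa\asymp\lambda+T^{-\beta}$ and $\kappa_0\asymp\lambda_0+T_0^{-\beta}$. For every $n\ge1$, with $\neff=\min(n,1/\kappa_0)$ and $\tau=\neff\kappa_0$,
\[
E_{test}(\widehat w_n^{pred})\asymp(\kappa+\tau)^{2\underline r}+\frac{\sigma^2\kappa^{-1/\beta}}T+\frac{\neff\,\sigma_0^2}{T_0}\Big((\kappa+\tau)^{-1/\beta}+\frac{(\kappa\tau)^{-1/\beta}}T\Big).
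\]
\end{theorem}

The chain acts as an additional ridge penalty $\tau$. The number $\tau^{-1/\beta}$ of directions that it still remembers takes the place of $d$ in the under-parametrized law. For interpolating generators we can also find the constant.

\begin{theorem}\label{thm:curve}
Let $\lambda_j=j^{-\beta}$ for $1\le j\le d$, let $\lambda_0=0$ and $\|w_0\|_\Sigma=O(1)$, and fix $\sigma_0>0$. If $n$, $T_0$ and $d/T_0$ tend to infinity, at arbitrary relative speeds, then
\[
E_{test}(\widehat w_n)\simeq\frac{\sigma_0^2}{2(2^{1/\beta}-1)T_0\kappa_0}\sum_{j=1}^d\lambda_j\big(1-e^{-2n\kappa_0/\lambda_j}\big),\qquad \kappa_0\simeq\Big(\frac{\pi}{\beta\sin(\pi/\beta)\,T_0}\Big)^{\beta}.
\]
In particular,
\[
E_{test}(\widehat w_n)\simeq
\begin{cases}
\dfrac{\sigma_0^2\,n^{1-1/\beta}}{2^{1/\beta}(2^{1/\beta}-1)\,\Gamma(2-1/\beta)},&\text{if }n/T_0^\beta\to0,\\[3mm]
\dfrac{\sigma_0^2\tr\Sigma}{2(2^{1/\beta}-1)}\Big(\dfrac{\beta\sin(\pi/\beta)}\pi\Big)^\beta T_0^{\beta-1},&\text{if }n/T_0^\beta\to\infty.
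\end{cases}
\]
\end{theorem}

In the first phase the error does not depend on $T_0$. Giving interpolating generators more data does not slow the growth of the error, and it raises the level at which the growth stops.

\subsection{Optimal Regularization for Mitigating Collapse}
On clean noisy data, the optimal choice is $\lambda\asymp T^{-\ell_{crit}}$ and the resulting error is of order $T^{-c}$, where $\ell_{crit}=\beta/(1+2\beta\underline r)$ and $c=2\beta\underline r/(1+2\beta\underline r)$ \citep{cui}.

\begin{corollary}\label{cor:opt}
In Theorem~\ref{thm:scaling}, let $\lambda_0=0$ and $\sigma,\sigma_0\asymp1$. Define $\Teff$ by
\[
\frac1{\Teff}=\frac n{T_0}+\frac{n^{1-1/\beta}}T ,
\]
and suppose $\Teff\ge1$. Then $\inf_{\lambda\in[0,1]}E_{test}(\widehat w_n^{pred})\asymp\Teff^{-c}$, and $\lambda=\Teff^{-\ell_{crit}}$ attains this rate.
\end{corollary}

\section{Concluding Remarks}
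The deterministic description of iterated regression stays accurate, in relative terms, for the whole life of the chain. It shows that over-parametrized generators forget noise as well as signal, so that their error saturates. Our results concern the expected error. They exclude the interpolation threshold, and they require the generators to share a sample size and a ridge parameter. Conditions (D1) and (D2) do not cover every kernel feature map. Some anti-concentration is necessary: if $d=1$ and $z$ has an atom at $0$, a noiseless ridgeless chain is eventually absorbed at $0$, although $\cE_n=0$ for all $n$.

\appendix
\section{Proofs for the Exact Characterization of Test Error}\label{app:A}
We write $\xi=O_*(a)$ if, for every $p<\infty$, there is a constant $C$ such that $\|\xi\|_{L^p}\le Ca$ whenever $T\ge C$. By H\"older's inequality, such bounds can be multiplied. Only finitely many values of $p$ enter the final estimates.

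\subsection{Proof of Proposition~\ref{prop:one} (A Single Generation)}\label{app:one}
Write $\eps=\eps_T$, $Z=X\Sigma^{-1/2}$, $D=\kappa\Sigma^{-1}=S^{-1}-I$ and $\alpha=T\lambda/\kappa=T-\tr S$. Note that $\Delta=\alpha+\tr S\bar S$. Define
\[
H=(Z^\top Z/\alpha+D)^{-1},\qquad J=HS^{-1},\qquad W=S^{-1}(H-S)S^{-1}.
\]
Then $W$ is symmetric, $J=I+SW$, $G=HZ^\top/\alpha$, and $F=GZ=I-HD=I-J\bar S=S-SW\bar S$. Also
\begin{equation}\label{eq:W}
W=(S^{-1}-H^{-1})J=(I-Z^\top Z/\alpha)J .
\end{equation}
Let $z$ be a row of $Z$. A subscript $-$ means that this row is deleted, with $\alpha$, $D$ and $S$ unchanged, and $\E_z$ is the expectation over $z$ alone. With $q=\alpha+z^\top H_-z$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
\begin{gathered}
H=H_--H_-zz^\top H_-/q,\qquad J=J_--H_-zz^\top J_-/q,\\
W=W_--J_-^\top zz^\top J_-/q,\qquad z^\top J/\alpha=z^\top J_-/q .
\end{gathered}
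\end{equation}

\paragraph{A Priori Bounds.} Lemma~\ref{lm:stable} below shows that
\begin{equation}\label{eq:apriori}
\|H_-\|=O_*(1),\quad \tr H_-=O_*(T),\quad 1/q=O_*(1/T),\quad\|G_-\|=O_*(T^{-1/2}).
\end{equation}
Since $J_-=H_-+I-G_-Z_-$, we get $|J_-u|=O_*(|u|)$ for deterministic $u$. Let $0\preceq U\preceq I$ be deterministic with $\tr U\le T$. Summing over its eigenvectors gives $\|J_-U\|_1=O_*(T)$ and $\|J_-U\|_F=O_*(\sqrt T)$. In the product case, Theorem~3.2 of \citet{rv13} gives $\|Z_-U\|\le C(\|U\|_F+s\sqrt T\|U\|)$ with probability at least $1-2e^{-s^2(T-1)}$ for all $s\ge1$. In that case, therefore, $\|J_-U\|=O_*(1)$.

Let $\|\cdot\|_\circ$ denote the operator norm in the product case and the Frobenius norm otherwise. In both cases,
\begin{equation}\label{eq:cov}
\|H_-\|_\circ,\ \|J_-U\|_\circ=O_*(\eps T),\qquad |\Cov(z^\top Bz,z^\top B'z)|\le C\|B\|_1\|B'\|_\circ .
\end{equation}
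In general, the covariance bound follows from (D1) and Cauchy--Schwarz. In the product case we may take $B,B'$ symmetric, and the covariance equals $2\tr BB'+\sum_i(\E z_i^4-3)B_{ii}B'_{ii}$. We also use that $z^\top Bz=O_*(\|B\|_1)$, by (D1).

\paragraph{Analysis of the Denominator.} Let $\eta=z^\top H_-z-\tr H_-=O_*(\sqrt T)$. The difference $\tr H_--\tr H=z^\top H_-^2z/q$ lies in $[0,\|H_-\|]$. The number $a=\tr H_-^2/(\alpha+\tr H_-)\le\|H_-\|$ does not depend on $z$, and
\[
z^\top H_-^2z/q-a=(z^\top H_-^2z-\tr H_-^2-a\eta)/q=O_*(T^{-1/2}).
\]
Hence the martingale obtained from $\tr H$ by revealing the rows one at a time has increments $O_*(T^{-1/2})$. Burkholder's inequality gives $\tr H=\E\tr H+O_*(1)$. With $q_\star=\alpha+\E\tr H$, we obtain $q=q_\star+\eta+O_*(1)$. Moreover $q_\star\asymp T$, by \eqref{eq:apriori} and $\E q\ge1/\E(1/q)$. Therefore
\begin{equation}\label{eq:expand}
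(q_\star/q)^j=1-j\eta/q_\star+O_*(1/T),\qquad j=1,2 .
\end{equation}
Together with \eqref{eq:cov}, this shows that for any matrix $B$ depending only on $Z_-$,
\begin{equation}\label{eq:key}
\E_z\big[(q_\star/q)^j\,z^\top Bz\big]=\tr B+O_*(\eps)\|B\|_1,\qquad j=1,2 .
\end{equation}

\paragraph{Proof of (i).} Put $t=T/q_\star\asymp1$. For unit vectors $u,v$, equations \eqref{eq:W}, \eqref{eq:sm} and \eqref{eq:key} give
\[
v^\top\E Wu=v^\top\E Ju-T\,\E\frac{(v^\top z)(z^\top J_-u)}q=(1-t)\,v^\top\E Ju+O(\eps),
\]
where we used $v^\top(J-J_-)u=O_*(1/T)$. Thus $\E W=(1-t)\E J+R$ with $\|R\|\le C\eps$ and $\|\E J\|\le C$. Multiplying on the right by $S$ and rearranging gives $\E H=(tI+D)^{-1}(I+RS)$. Taking traces,
\[
T=tq_\star=f(t)+O(\eps T),\qquad f(t):=t\alpha+t\tr(tI+D)^{-1}.
\]
Now $f(1)=T$, and
\[
|f(t)-f(1)|=|t-1|\big(\alpha+\tr D(tI+D)^{-1}(I+D)^{-1}\big)\ge|t-1|\min(1,1/t)\,\Delta .
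\]
Since $\Delta\ge\delta T$, we get $t=1+O(\eps)$. This proves (i). It also shows that \eqref{eq:key} holds with $T$ in place of $q_\star$.

\paragraph{Proof of (ii).} By homogeneity, assume $\|U\|\le1$ and $\tr U\le T$. Fix a unit vector $u$ and let $\Psi=\E\,u^\top WUWu$, which is finite because $0\preceq H\preceq D^{-1}$. Put $h=J_-u$, $y=UW_-u$, $P=UJ_-^\top$ and $\zeta=z^\top h$. By \eqref{eq:W} and \eqref{eq:sm},
\[
\Psi=\E\big[(Ju)^\top UWu\big]-T\,\E\Big[\frac\zeta q\,z^\top UWu\Big],\qquad Ju=h-\frac\zeta qH_-z,\qquad UWu=y-\frac\zeta qPz .
\]
The last identity and $|Pz|=O_*(\sqrt T)$ give $(\E|y|^2)^{1/2}\le\sqrt\Psi+C$. Next,
\[
(Ju)^\top UWu=h^\top y-\frac\zeta q\,h^\top Pz-\frac\zeta q\,z^\top H_-y+\frac{\zeta^2}{q^2}\,z^\top H_-Pz .
\]
The last three terms are $O_*(\eps)$, $O_*(1/T)|y|$ and $O_*(1/T)$, because $\|P\|=O_*(\eps T)$ and $\|P\|_1=O_*(T)$. By \eqref{eq:key}, $\E_z[T\zeta\,z^\top y/q]=h^\top y+O_*(\eps)|y|$. The two occurrences of $h^\top y$ cancel, leaving
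\[
\Psi=T\,\E\big[\zeta^2\,z^\top Pz/q^2\big]+O(\eps)(1+\sqrt\Psi).
\]
By \eqref{eq:expand},
\[
\frac{T\,z^\top Pz}{q^2}=t^2\Big(\frac{\tr P}T+\frac{z^\top Pz-\tr P}T-\frac{2\eta\tr P}{q_\star T}\Big)+O_*(1/T).
\]
Multiply by $\zeta^2=z^\top hh^\top z$ and apply \eqref{eq:cov}. This gives $T\,\E[\zeta^2z^\top Pz/q^2]=\E[|h|^2\tr P]/T+O(\eps)$.

It remains to factor this expectation. By \eqref{eq:sm}, deleting a row changes each of $|Ju|^2$ and $\tr(UJ)/T$ by $O_*(1/T)$, and turns them into $|h|^2$ and $\tr P/T$. By the Efron--Stein inequality, both have variance $O(1/T)$. By (i), $\E\tr(UJ)/T=\tr U/T+O(\eps)$. Hence
\[
\Psi=\E|Ju|^2\cdot\frac{\tr U}T+O(\eps)(1+\sqrt\Psi).
\]
It follows that $\Psi\le C$, so the error term is $O(\eps)$. Now take $U=S^2$. Since $J=I+SW$,
\[
\E|Ju|^2=1+O(\eps)+\E\,u^\top WS^2Wu=1+\E|Ju|^2\cdot\df_2(\kappa)/T+O(\eps).
\]
Thus $\E|Ju|^2=T/\Delta+O(\eps)$, and $\Psi=\tr U/\Delta+O(\eps)$ for general $U$.

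\paragraph{Proof of (iii).} We have $\Xi=\E[J^\top Z^\top ZJ]/\alpha^2$. By \eqref{eq:sm} and \eqref{eq:key},
\[
u^\top\Xi u=T\,\E[\zeta^2/q^2]=\big(\E|h|^2+O(\eps)\big)/T=1/\Delta+O(\eps/T).\tag*{\qed}
\]

\subsection{Consequences of the Symmetry of $W$}
Let $W_\star=\E W$, $\widetilde W=W-W_\star$ and $\cD(U)=\E[\widetilde WU\widetilde W]-\frac{\tr U}\Delta I$.

\begin{lemma}\label{lm:dual}
In the setting of Proposition~\ref{prop:one}, let $B,U\succeq0$ have eigenvalues $(b_j)$ and $(u_j)$, in decreasing order. Then
\begin{align}
\|\cD(U)\|&\le C\eps_T(\|U\|+\tr U/T),\label{eq:D1}\\
\|S\cD(U)S\|_1&\le C\eps_T\tr U,\label{eq:D2}\\
|\tr B\cD(U)|&\le C\eps_T\Big(\sum\nolimits_jb_ju_j+\tr B\tr U/T\Big).\label{eq:D3}
\end{align}
\end{lemma}
\begin{proof}
Parts (i) and (ii) of Proposition~\ref{prop:one} give \eqref{eq:D1}. We also have $\tr B\cD(U)=\tr U\cD(B)$. For an orthogonal projection $\Pi$, this gives $|\tr\Pi S\cD(U)S|\le\tr U\,\|\cD(S\Pi S)\|\le C\eps_T\tr U$, since $\tr S^2\le T$. Taking for $\Pi$ the positive and negative spectral projections of $S\cD(U)S$ proves \eqref{eq:D2}.

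If $B$ and $U$ are projections of ranks $k$ and $l$, apply \eqref{eq:D1} to the one of larger rank. This gives $|\tr B\cD(U)|\le C\eps_T(\min(k,l)+kl/T)$. In general, write $B=\sum_k(b_k-b_{k+1})\Pi_k$, with $b_{d+1}=0$ and projections $\Pi_k$ of rank $k$, and do the same for $U$. Summing gives \eqref{eq:D3}.
\end{proof}

\subsection{The Mean and Covariance of the Generators}\label{app:gen}
Assume $\lambda_0>0$. In this subsection, $S,\bar S,\Delta,W,\cD,\Xi$ refer to the generators, and $\eps=\eps_{T_0}$ is small. Let $\theta_m=\Sigma^{1/2}\widehat w_m$, $M=\E F=S-SW_\star\bar S$ and $L_k=\bar SM^k$. Then $\E\theta_n=M^n\theta_0$.

\begin{lemma}\label{lm:mean}
For all $k\ge0$, $n\ge1$ and $v\in\R^d$:
\begin{itemize}
\item[(a)] $\|L_k\|\le C/(k+1)$;
\item[(b)] $|(M^n-S^n)v|\le C\eps\,|(I-S^n)v|$, and in particular $\|M^n-S^n\|\le C\eps$;
\item[(c)] $\sum_{k<n}|(L_k-\bar SS^k)v|^2\le C\eps^2\sum_{k<n}|\bar SS^kv|^2$;
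\item[(d)] $\sum_{k<n}|(M^k-S^k)^\top v|^2\le C\eps^2\sum_{k=1}^n|S^kv|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $J_\star=I+SW_\star$, so that $I-M=J_\star\bar S$. The matrix $\Omega=I-W_\star J_\star^{-1}$ is symmetric, and $\|\Omega-I\|\le C\eps$. With $D=S^{-1}-I$ we have $\Omega+D=(J_\star S)^{-1}$ and $\bar S=SD$, so $M=(\Omega+D)^{-1}\Omega$. Hence
\begin{equation}\label{eq:conj}
M=\Omega^{-1/2}A\,\Omega^{1/2},\qquad L_k=J_\star^{-1}\Omega^{-1/2}(I-A)A^k\Omega^{1/2},
\end{equation}
where $A=(I+\Omega^{-1/2}D\Omega^{-1/2})^{-1}$ is symmetric and $0\preceq A\preceq I$. For $x\in[0,1]$ and $k<n$ we have $(k+1)(1-x)x^k\le1-x^n$. This proves (a), and also
\begin{equation}\label{eq:ritt}
|L_kv|\le\frac C{k+1}|(I-M^n)v|\qquad(k<n).
\end{equation}
Telescoping gives
\begin{equation}\label{eq:duhamel}
M^n-S^n=-\sum_{k<n}S^{n-k}W_\star L_k .
\end{equation}
Write $S^{n-k}=S^n+(S^{n-k}-S^n)$. For the first part, use $\sum_{k<n}L_k=J_\star^{-1}(I-M^n)$. For the second, use $\|S^{n-k}-S^n\|\le k/n$ and \eqref{eq:ritt}. We get
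\[
|(M^n-S^n)v|\le C\eps|(I-M^n)v|\le C\eps|(I-S^n)v|+C\eps|(M^n-S^n)v|,
\]
and (b) follows by absorbing the last term.

If $0\preceq B\preceq I$, convolution with $((I-B)B^j)_{j\ge0}$ is a contraction on square-summable sequences of vectors. Indeed, in each eigendirection the kernel has $\ell^1$ norm at most $1$. By \eqref{eq:duhamel}, $(L_k-\bar SS^k)v=-\sum_{j<k}\bar SS^{k-j}W_\star L_jv$. So the left side of (c) is at most $C\eps^2\sum_{k<n}|L_kv|^2$, and (c) follows by absorption. Finally, $(M^k-S^k)^\top v=-\sum_{j<k}L_j^\top W_\star S^{k-j}v$. By \eqref{eq:conj}, convolution with $(L_j^\top)_{j\ge0}$ has norm at most $C$, which proves (d).
\end{proof}

\paragraph{The Renewal Equation.} Unrolling \eqref{eq:rec} gives
\begin{equation}\label{eq:renewal}
V_n=\frac1\Delta\sum_{k=1}^ng_{n-k}S^{2k},\qquad g_m=\sigma_0^2+|\bar SS^m\theta_0|^2+\sum_{k=1}^mp_kg_{m-k},\qquad p_k:=\frac{\tr\bar S^2S^{2k}}\Delta .
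\end{equation}
Since $\Delta\ge\tr S\bar S$,
\begin{equation}\label{eq:half}
\sum_{k\ge1}p_k=\frac{\tr S^2\bar S(I+S)^{-1}}\Delta\le\frac12 .
\end{equation}
Let $\widehat p_k=\|L_{k-1}S\|_F^2/\Delta$. Apply Lemma~\ref{lm:mean}(c) and Cauchy--Schwarz to the columns of $S$, and then to $\theta_0$. With $b:=|(I-S^n)\theta_0|^2\ge\sum_{m<n}|\bar SS^m\theta_0|^2$, we obtain
\begin{equation}\label{eq:kernel}
\sum_{k\ge1}|\widehat p_k-p_k|\le C\eps,\qquad\sum_{m<n}\Big||L_m\theta_0|^2-|\bar SS^m\theta_0|^2\Big|\le C\eps b .
\end{equation}

The true process satisfies $\theta_{m+1}=M\theta_m+Se_m$, where the vectors $e_m=-\widetilde W_m\bar S\theta_m+S^{-1}G_mE_m$ are martingale differences. Let $\Gamma_m=\E e_me_m^\top$ and $U_m=\E[\bar S\theta_m\theta_m^\top\bar S]$. Independence gives the exact relations
\begin{equation}\label{eq:exact}
\begin{gathered}
\Gamma_m=\frac{\tr U_m}\Delta I+\cD(U_m)+\sigma_0^2\,\Xi,\qquad U_m=L_m\theta_0\theta_0^\top L_m^\top+\sum_{k=1}^mL_{k-1}S\Gamma_{m-k}SL_{k-1}^\top,\\
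\Cov(\theta_n)=\sum_{k=1}^nM^{k-1}S\Gamma_{n-k}S(M^{k-1})^\top .
\end{gathered}
\end{equation}

\begin{lemma}\label{lm:cov}
\textup{(a)} Allow generation $m$ its own noise variance $\sigma_m^2$, and let $b'=b+\sum_{m<n}\sigma_m^2$. Then $\tr V_n\le Cb'$ and $\|\Cov(\theta_n)-V_n\|_1\le C\eps b'$.

\textup{(b)} If $\theta_0=0$ and all noise variances equal $\sigma_0^2$, then $(1-C\eps)V_n\preceq\Cov(\theta_n)\preceq(1+C\eps)V_n$.
\end{lemma}
\begin{proof}
(a) By \eqref{eq:renewal} and \eqref{eq:half}, $\sum_{m<n}g_m\le2b'$. As $\tr S^2/\Delta\le1/\delta$, this bounds $\tr V_n$. Let $\widehat g_m=\sigma_m^2+\tr U_m$ and $R_m=S\Gamma_mS-\widehat g_mS^2/\Delta$. By \eqref{eq:D2} and Proposition~\ref{prop:one}(iii), $\|R_m\|_1\le C\eps\widehat g_m$. Taking traces in \eqref{eq:exact},
\[
\widehat g_m=\sigma_m^2+|L_m\theta_0|^2+\sum_{k=1}^m\widehat p_k\widehat g_{m-k}+\sum_{k=1}^m\tr L_{k-1}R_{m-k}L_{k-1}^\top .
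\]
Subtract the equation for $g_m$ and sum over $m<n$. By \eqref{eq:half}, \eqref{eq:kernel} and $\sum_k\|L_k\|^2\le C$, the quantity $x=\sum_{m<n}|\widehat g_m-g_m|$ satisfies $x\le x/2+C\eps(b'+x)$. Hence $x\le C\eps b'$, and so $\sum_{m<n}\|S\Gamma_mS-g_mS^2/\Delta\|_1\le C\eps b'$. Insert this in the formula for $\Cov(\theta_n)$ and use $\|M^k-S^k\|\le C\eps$.

(b) We may take $\sigma_0=1$, so that $1\le g_m\le2$. Let $x=\max_{m<n}\|\Delta\Gamma_m-g_mI\|$, which is finite. For $m<n$, Lemma~\ref{lm:mean}(a), \eqref{eq:kernel} and \eqref{eq:exact} give
\[
\|U_m\|\le C(1+x)/\Delta,\qquad|1+\tr U_m-g_m|\le(\tfrac12+C\eps)x+C\eps .
\]
By \eqref{eq:D1}, it follows that $\Delta\|\cD(U_m)\|\le C\eps(1+x)$. The formula for $\Gamma_m$ now gives $x\le x/2+C\eps(1+x)$, so $x\le C\eps$. Consequently, for every $v$,
\[
v^\top\Cov(\theta_n)v=\frac{1+O(\eps)}\Delta\sum_{k=1}^ng_{n-k}\,|S(M^{k-1})^\top v|^2=(1+O(\eps))\,v^\top V_nv .
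\]
The last step uses Lemma~\ref{lm:mean}(d), Cauchy--Schwarz and $1\le g_m\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and of Remarks~\ref{rm:bias} and \ref{rm:noise}}
We restore the subscript $0$ for the generators. Thus $S,F,W,\cD,\Xi$ refer to the downstream fit. Let $\eps=\eps_T+\eps_{T_0}$.

\paragraph{Reduction to Positive Ridge Parameters.} Condition (M) is preserved when $\lambda$ or $\lambda_0$ increases, and $\cE_n$ is continuous in both. For fixed $n$ and $d$, the test error is a polynomial in the entries of $\E F$, $\E[F\otimes F]$ and $\E[GG^\top]$ for the two kinds of fit. As a ridge parameter decreases to $0$, $F$ converges boundedly to its ridgeless version. Also $GG^\top$ increases to its ridgeless version, which is integrable by Proposition~\ref{prop:one}(iii) and monotone convergence. So it suffices to treat $\lambda,\lambda_0>0$.

\paragraph{Decomposition.} Let $\mu=\E\theta_n$ and $\Phi=\E F^\top F$. By independence,
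\begin{equation}\label{eq:four}
E_{test}(\widehat w_n^{pred})=|(\E F)\mu-\theta_0|^2+\E|S\widetilde W\bar S\mu|^2+\sigma^2\tr S\,\Xi\,S+\tr\Phi\Cov(\theta_n).
\end{equation}
Put $b_n=|(I-SS_0^n)\theta_0|^2\le\cE_n$. Comparing coordinates in an eigenbasis of $\Sigma$ shows that $|(I-S_0^n)\theta_0|^2\le b_n$ and $|\bar SS_0^n\theta_0|^2\le b_n$. By Lemma~\ref{lm:mean}(b), $|\mu-S_0^n\theta_0|\le C\eps\sqrt{b_n}$, and hence $|\bar S\mu|\le C\sqrt{b_n}$.

Since $(\E F)\mu=S\mu-SW_\star\bar S\mu$, the first term of \eqref{eq:four} is $(1+O(\eps))b_n$. By \eqref{eq:D1} with $U=S^2$, the second is $\psi|\bar SS_0^n\theta_0|^2+O(\eps b_n)$. The third is $(1+O(\eps))\psi\sigma^2$.

\paragraph{Analysis of the Inherited Term.} Let $\Phi_\star=S^2+\psi\bar S^2$. Then
\begin{equation}\label{eq:Phi}
\Phi-\Phi_\star=-S^2W_\star\bar S-\bar SW_\star S^2+\bar SW_\star S^2W_\star\bar S+\bar S\cD(S^2)\bar S,
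\end{equation}
so $\|\Phi-\Phi_\star\|\le C\eps$. Both $\Cov(\theta_n)$ and $V_n$ are linear in the pair $(\theta_0\theta_0^\top,\sigma_0^2)$. We may therefore treat $\sigma_0=0$ and $\theta_0=0$ separately, and add the results.

If $\sigma_0=0$, Lemma~\ref{lm:cov}(a) gives $\tr\Phi\Cov(\theta_n)=\tr\Phi_\star V_n+O(\eps b_n)$.

If $\theta_0=0$, Lemma~\ref{lm:cov}(b) gives $\tr\Phi\Cov(\theta_n)=(1+O(\eps))\tr\Phi V_n$. Let $U=\bar S^2V_n\preceq V_n$. By \eqref{eq:Phi},
\[
\tr(\Phi-\Phi_\star)V_n=-2\tr W_\star\bar SV_nS^2+\tr S^2W_\star UW_\star+\tr S^2\cD(U).
\]
Let $(s_j)$ and $(u_j)$ be the eigenvalues of $S$ and $U$, in decreasing order. By \eqref{eq:renewal}, $V_n$ is a nondecreasing function of $\Sigma$, and so is $S^2$. Therefore $\sum_js_j^2u_j\le\tr S^2V_n$. The first term above is $O(\eps)\tr S^2V_n$, because $0\preceq\bar SV_nS^2\preceq S^2V_n$. The second is at most $\|W_\star\|^2\sum_js_j^2u_j$, by von Neumann's trace inequality. By \eqref{eq:D3}, the third is $O(\eps)(\tr S^2V_n+\psi\tr U)$. The total is $O(\eps)\tr\Phi_\star V_n$.

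Every error term is $O(\eps\cE_n)$, which proves the theorem. \qed

\medskip Remark~\ref{rm:noise} follows by applying Lemma~\ref{lm:cov}(a) to the whole of the last term of \eqref{eq:four}. In Remark~\ref{rm:bias}, expanding the square shows that the left side equals
\[
2\,\E\langle F(\theta_n-\theta_0),(F-I)\theta_0\rangle=2(\theta_0-\mu)^\top(\E F^\top-\Phi)\theta_0 .
\]
Now use $\mu=S_0^n\theta_0+O(\eps|\theta_0|)$ and $\|\E F^\top-\Phi-\bar S(S-\psi\bar S)\|\le C\eps$.

\subsection{Proof of Proposition~\ref{prop:sharp} (Optimality of the Rates)}
Take Gaussian inputs, $T=T_0=2d$, $\lambda=\lambda_0=0$ and $\sigma=\sigma_0=1$. By the formula for the mean of an inverse Wishart matrix, the test error is $(n+1)d/(d-1)$. Since $\cE_n=n+1$, the first claim follows.

For the second, take $n=0$, $T=T_0=4k$ and $d=k+1$, with $k$ large. Let $z=(\xi,\varsigma\mathsf g)$, where $\xi\sim N(0,1)$ and $\mathsf g\sim N(0,I_k)$ are independent. Here $\varsigma^2=1+k^{-1/2}$ if $|\xi|$ exceeds its median, and $\varsigma^2=1-k^{-1/2}$ otherwise. Condition (D1) follows by conditioning on $\xi$, since $|(\varsigma^2-1)\tr B'|\le\|B'\|_F$ for any $k\times k$ matrix $B'$. Condition (D2) holds because the law of $z$ is dominated by the sum of two Gaussian laws with covariance at least $I/2$. Condition (M) holds because $d\le T/2$.

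Let $\Sigma=\operatorname{diag}(\omega,I_k)$. We compare the problem $(\theta_0,\sigma)=((1,0,\dots,0),0)$ with the problem $(\theta_0,\sigma)=(0,1)$. Let $\omega\to0$, and then $\lambda\to0$. The two values of $\cE_0$ tend to $4/3$ and $1/3$. The fit converges in $L^2$ to least squares on the last $k$ coordinates. The signs of the $\xi$'s are independent of these coordinates, so the two test errors tend to $1+T\,\E[\xi^2f(\varsigma^2)]$ and $T\,\E f(\varsigma^2)$, where
\[
f(x)=\E\frac{x|Q\mathsf g|^2}{(1+x\,\mathsf g^\top Q\mathsf g)^2},\qquad Q=\Big(\sum_{i=2}^T\varsigma_i^2\mathsf g_i\mathsf g_i^\top\Big)^{-1}.
\]
In the semidefinite order, $Q$ is within factors $1\pm O(k^{-1/2})$ of an inverse Wishart matrix. Hence $\mathsf g^\top Q\mathsf g\to1/3$ in probability. Moreover, $T|Q\mathsf g|^2$ is bounded in $L^2$ and is at least $T(\mathsf g^\top Q\mathsf g)^2/|\mathsf g|^2$, which tends to $4/9$. It follows that
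\[
Tf'(x)=\E\frac{T|Q\mathsf g|^2(1-x\,\mathsf g^\top Q\mathsf g)}{(1+x\,\mathsf g^\top Q\mathsf g)^3}\gtrsim1\qquad\text{for }|x-1|\le k^{-1/2}.
\]
So $T\,\E[(\xi^2-1)f(\varsigma^2)]\gtrsim k^{-1/2}$. The difference of the two test errors thus exceeds $1$ by an amount of order at least $T^{-1/2}$, while the difference of the predictions equals $1$. One of the two relative errors is therefore $\gtrsim T^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:level}}\label{app:level}
Split $g_m$ and $V_n$ into a signal part ($\sigma_0=0$) and a noise part ($\theta_0=0$). Equations \eqref{eq:renewal} and \eqref{eq:half} hold also for $\lambda_0=0$. They show that the signal part of $\cE_n$ lies between $b_n$ and $Cb_n$, and that the noise part of $g_m$ lies in $[\sigma_0^2,2\sigma_0^2]$. Since $\psi\asymp\df_2(\kappa)/T\le1$, we have $S^2+\psi\bar S^2\asymp S^2+\psi I$. This proves \eqref{eq:order}.

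If $\kappa_0>0$, then $\|S_0\|<1$. The signal part of $g_m$ is summable, and the noise part increases to $g_\infty=\sigma_0^2/(1-\sum_kp_k)$. By \eqref{eq:half},
\[
\Delta_0\Big(1-\sum\nolimits_kp_k\Big)=T_0-2\tr S_0^2(I+S_0)^{-1}=\Delta_\infty .
\]
Therefore $V_n\to\frac{\sigma_0^2}{\Delta_\infty}S_0^2(I-S_0^2)^{-1}=\frac{\sigma_0^2}{\kappa_0\Delta_\infty}\Sigma^2(2\Sigma+\kappa_0I)^{-1}$. Let $n\to\infty$ in Theorem~\ref{thm:main}. \qed

\section{Proofs for Power-Law Covariance Spectrum}\label{app:B}
Write $s_j=\lambda_j/(\lambda_j+\kappa)$ and $s_{0,j}=\lambda_j/(\lambda_j+\kappa_0)$. For $d^{-\beta}\lesssim t\lesssim1$ and $1\le k\le4$, splitting the sums at $j\asymp t^{-1/\beta}$ gives
\begin{equation}\label{eq:sums}
\sum_j\min(1,\lambda_j/t)^k\asymp t^{-1/\beta},\qquad\sum_j\lambda_jc_j^2\min(1,t/\lambda_j)^2\asymp t^{2\underline r}.
\end{equation}
The upper bound in the first estimate holds for all $t>0$.

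\begin{lemma}\label{lm:power}
If $\lambda_j\asymp j^{-\beta}$ and $d\ge2T$, then $\kappa\asymp\lambda+T^{-\beta}$ and $\Delta\gtrsim T$.
\end{lemma}
\begin{proof}
From $2Ts_{2T}\le\tr S\le T$ we get $\kappa\ge\lambda_{2T}\gtrsim T^{-\beta}$. Also $\lambda\le\kappa\le\lambda+C\kappa^{1-1/\beta}/T$. Together these give the first claim. Next, there is a constant $c_1>0$ with $s_j\le1-c_1$ for all $j>T/2$. Hence $\df_2(\kappa)\le(1-c_1)\tr S+c_1T/2\le(1-c_1/2)T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scaling} and Corollary~\ref{cor:opt}}
By Lemma~\ref{lm:power}, \eqref{eq:order} applies. We have $1-s_js_{0,j}^n\asymp\min(1,(\kappa+\tau)/\lambda_j)$, so its first term is of order $(\kappa+\tau)^{2\underline r}$. Also $\df_2(\kappa)\asymp\kappa^{-1/\beta}$. Let
\[
\nu_j:=\sum_{k=1}^ns_{0,j}^{2k}\asymp s_{0,j}^2\min(n,1+\lambda_j/\kappa_0).
\]
Considering $\lambda_j\ge\kappa_0$ and $\lambda_j<\kappa_0$ separately, we find $\neff\min(1,\lambda_j/\tau)^2\lesssim\nu_j\lesssim\neff\min(1,\lambda_j/\tau)$. Consequently, up to constants, $s_j^2\nu_j/\neff$ lies between the fourth and the first power of $\min(1,\lambda_j/(\kappa+\tau))$. By \eqref{eq:sums},
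\begin{equation}\label{eq:nu}
\sum_j\nu_j\asymp\neff\,\tau^{-1/\beta},\qquad\sum_js_j^2\nu_j\asymp\neff\,(\kappa+\tau)^{-1/\beta}.
\end{equation}
Substituting in \eqref{eq:order} proves the theorem.

In the corollary $n\le T_0$, so $\neff\asymp n$ and $\tau\asymp nT_0^{-\beta}$. The theorem becomes
\[
E_{test}(\widehat w_n^{pred})\asymp(\kappa+\tau)^{2\underline r}+\frac n{T_0}(\kappa+\tau)^{-1/\beta}+\frac{n^{1-1/\beta}}T\kappa^{-1/\beta}\ge\inf_{t>0}\Big(t^{2\underline r}+\frac{t^{-1/\beta}}{\Teff}\Big)\asymp\Teff^{-c}.
\]
For $\lambda=\Teff^{-\ell_{crit}}$ we have $\lambda\ge T^{-\beta}$ and $\lambda\ge(n/T_0)^{\ell_{crit}}\ge nT_0^{-\beta}$. The last inequality holds at $n=1$ and at $n=T_0$, and both sides are log-linear in $\log n$, so it holds in between. Thus $\kappa+\tau\asymp\kappa\asymp\lambda$, and the lower bound is attained. \qed

\subsection{Proof of Theorem~\ref{thm:curve}}
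Apply Theorem~\ref{thm:main} with $n-1$ generations and $(T,\lambda,\sigma)=(T_0,0,\sigma_0)$. This gives $E_{test}(\widehat w_n)\simeq\|(I-S_0^n)w_0\|_\Sigma^2+\tr V_n$. The signal part of the right side is $O(1)$. We will see that the noise part diverges, so we may take $w_0=0$.

Since $\kappa_0\asymp T_0^{-\beta}$ and $d/T_0\to\infty$, Riemann sums give, for $t\in\{\kappa_0,\kappa_0/2\}$,
\[
\df_1(t)\simeq t^{-1/\beta}\int_0^\infty\frac{dx}{1+x^\beta}=\frac{\pi\,t^{-1/\beta}}{\beta\sin(\pi/\beta)}.
\]
As $\df_1(\kappa_0)=T_0$, we obtain the formula for $\kappa_0$, and $\Delta_\infty\simeq(2^{1/\beta}-1)T_0$.

Next we replace $g_m$ by $g_\infty$. By \eqref{eq:renewal}, $g_m=\sigma_0^2\sum_{l\ge0}\sum_{k_1+\dots+k_l\le m}p_{k_1}\cdots p_{k_l}$. We have $p_k\le1/(\delta k^2)$, because $(1-x)x^{k-1}\le1/k$ on $[0,1]$. If $k_1+\dots+k_l>m$, then some $k_i\ge(m+1)/l$. With \eqref{eq:half}, this gives
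\[
0\le g_\infty-g_m\le\frac{C\sigma_0^2}{m+1}\sum_{l\ge1}l^22^{-l}\le\frac{C\sigma_0^2}{m+1}.
\]
As $k$ grows, $\tr S_0^{2k}$ decreases and $1/(n-k+1)$ increases. Chebyshev's sum inequality and $g_\infty/\Delta_0=\sigma_0^2/\Delta_\infty$ therefore give
\[
\tr V_n=\Big(1+O\Big(\frac{\log n}n\Big)\Big)\frac{\sigma_0^2}{\Delta_\infty}\sum_j\nu_j,\qquad\nu_j=\frac{\lambda_j^2\,(1-s_{0,j}^{2n})}{\kappa_0(2\lambda_j+\kappa_0)}.
\]
By \eqref{eq:nu}, $\sum_j\nu_j/T_0\asymp\neff^{1-1/\beta}\to\infty$.

Let $\nu_j'=\frac{\lambda_j}{2\kappa_0}(1-e^{-2n\kappa_0/\lambda_j})$ and fix a large $R$. If $\lambda_j\ge R\kappa_0$, then $\nu_j=(1+O(1/R))\nu_j'$. Both $\nu_j$ and $\nu_j'$ are at most $\lambda_j/\kappa_0$, so the other indices contribute $O(RT_0)$ to either sum. Since $R$ is arbitrary, $\sum_j\nu_j\simeq\sum_j\nu_j'$, which proves the main formula.

Finally, let $t=2n\kappa_0$. If $t\to\infty$, then $\sum_j\lambda_j(1-e^{-t/\lambda_j})\simeq\tr\Sigma$. If $t\to0$, this sum is asymptotic to
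\[
t^{1-1/\beta}\int_0^\infty x^{-\beta}(1-e^{-x^\beta})\,dx=t^{1-1/\beta}\,\frac{\Gamma(1+1/\beta)}{1-1/\beta}.
\]
Using $T_0\simeq\kappa_0^{-1/\beta}\Gamma(1+1/\beta)\Gamma(1-1/\beta)$ gives the two special cases. \qed

\section{Auxiliary Lemmas}\label{app:C}
This appendix proves \eqref{eq:apriori}. It is the only place where (D2) is used.

\begin{lemma}\label{lm:pac}
Let $Q\succeq0$ be a random matrix on $\R^k\oplus\R^l$, with $l\ge0$, and let $\Lambda\succ0$ be a deterministic matrix on $\R^l$. Suppose that $k+\gamma T\le m\le2T$ for a constant $\gamma>0$, that
\[
\E e^{-u^\top Qu}\le(C_0/|u|^2)^{m/2}\qquad\text{for all }u\ne0,
\]
and that $Y:=\tr[(I_k\oplus\Lambda)Q]/T^2=O_*(1)$. Then $\|(Q/T+0\oplus\Lambda^{-1})^{-1}\|=O_*(1)$.
\end{lemma}
\begin{proof}
Fix $t\in(0,1)$ and let $R=t^{-\gamma/4}$. Define
\[
\pi=N\big(0,(I_k\oplus t\Lambda)/T\big),\qquad f(u)=-\frac{u^\top Qu}{Rt}+\frac m2\log\frac{|u|^2}{C_0Rt},\qquad\mathcal Z=\int e^f\,d\pi .
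\]
By hypothesis, $\E\mathcal Z\le1$. Suppose that $Y\le R$ and that $Q/T+0\oplus\Lambda^{-1}$ has an eigenvalue at most $t$, with unit eigenvector $u_*=(u',u'')$. Let $\nu=N(u_*,t(I_k\oplus\Lambda)/T)$. Then
\[
\mathrm{KL}(\nu\|\pi)\le\frac k2\log\frac1t+\frac T2|u'|^2+\frac T{2t}u''^\top\Lambda^{-1}u''\le\frac k2\log\frac1t+T,
\]
and $\int u^\top Qu\,d\nu\le tT+tTY\le2RtT$. Under $\nu$, the variable $u_*^\top u$ is Gaussian with mean $1$. Whatever its variance, its density on $[-\frac12,\frac12]$ is bounded by an absolute constant, so $\int\log|u|^2\,d\nu\ge-C$. The Donsker--Varadhan inequality gives
\[
\log\mathcal Z\ge\int f\,d\nu-\mathrm{KL}(\nu\|\pi)\ge\frac{m-k}2\log\frac1t-\frac m2\log R-CT\ge\frac{\gamma T}4\log\frac1t-CT .
\]
By Markov's inequality, the smallest eigenvalue is at most $t$ with probability at most $\mathbb P(Y>t^{-\gamma/4})+(e^Ct^{\gamma/4})^T$. The first term is $O(t^p)$ for every $p$. The second is at most $t^{\gamma T/8}$ when $t$ is below a constant. The claim follows.
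\end{proof}

\begin{lemma}\label{lm:stable}
In the setting of Proposition~\ref{prop:one}, the bounds \eqref{eq:apriori} hold.
\end{lemma}
\begin{proof}
Use the notation of Appendix~\ref{app:one}, and work in an eigenbasis of $\Sigma$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S$, with $s_j=0$ for $j>d$. Put $B=Z_-^\top Z_-/T+D$ and $\cK=\alpha I+ZD^{-1}Z^\top$.

\emph{Step 1: $\|B^{-1}\|=O_*(1)$.} Let $k=\min(d,\lfloor(1-\delta/2)T\rfloor)$. For $k<j\le d$ we have $s_j^2\le\df_2(\kappa)/(k+1)\le1-\delta/2$, so $\lambda_j/\kappa=s_j/(1-s_j)\le4s_j/\delta$. Hence $\Lambda=\operatorname{diag}(\lambda_j/\kappa)_{j>k}$ has trace at most $4T/\delta$. By (D2), $\E e^{-(z^\top u)^2}\le K\sqrt\pi/|u|$. Lemma~\ref{lm:pac} therefore applies with $Q=Z_-^\top Z_-$, $m=T-1$ and $\gamma=\delta/4$; the condition on $Y$ follows from (D1). Since $0\oplus\Lambda^{-1}\preceq D$, the claim follows.

\emph{Step 2: $\|\cK^{-1}\|=O_*(1/T)$.} This is clear if $\alpha\ge\delta T/8$. Otherwise, let $m=\lceil(1+\delta/4)T\rceil\le(1+\delta/2)T$. Using $\sum_js_j=T-\alpha$,
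\[
\delta T\le\Delta\le\alpha+\sum_{j\le m}(1-s_j)+\sum_{j>m}s_j=2\alpha+m-T+2\sum_{j>m}s_j ,
\]
so $\sum_{j>m}s_j\ge\delta T/8$. With $c_1=\delta/16$, it follows that $\sum_j\min(1,s_j/c_1)\ge m$. Indeed, either $s_m\ge c_1$, or the terms with $j>m$ add up to at least $2T$. Every vector in $[0,1]^d$ with sum $m$ is an average of $0$--$1$ vectors with sum $m$. Hence $S/c_1$ dominates an average of coordinate projections $\Pi$ of rank $m$.

Theorem~1 of \citet{bc} states that $\mathsf M(\sum_i\xi_i)^{-2/m}\ge e^{-1}\sum_i\mathsf M(\xi_i)^{-2/m}$ for independent random vectors $\xi_i$ in $\R^m$, where $\mathsf M$ denotes the supremum of the density. By (D2), for $y\in\R^T$ the vector $\Pi Z^\top y$ thus has density at most $(\sqrt eK/|y|)^m$. By convexity of the exponential,
\[
\E e^{-y^\top ZSZ^\top y}\le\max_\Pi\E e^{-c_1|\Pi Z^\top y|^2}\le\Big(\frac{\pi eK^2}{c_1|y|^2}\Big)^{m/2}.
\]
Apply Lemma~\ref{lm:pac} with $Q=ZSZ^\top$, $k=T$, $l=0$ and $\gamma=\delta/4$. Here $\tr Q=O_*(T^2)$ by (D1), and $Q\preceq\cK$ because $S\preceq D^{-1}$. The claim follows.

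\emph{Step 3: conclusion.} Since $\alpha\le T$, we have $H_-\preceq B^{-1}$. Also $(1+\|B^{-1}\|)B\succeq D+I=S^{-1}$. Hence $H_-\preceq(1+\|B^{-1}\|)S$, which bounds $\|H_-\|$ and $\tr H_-$. By the Schur complement and Woodbury formulas, $1/q$ is a diagonal entry of $\cK^{-1}$, so $1/q=O_*(1/T)$. Finally, $G_-=D^{-1}Z_-^\top\cK_-^{-1}$, where $\cK_-$ is a principal submatrix of $\cK$. Therefore
\[
G_-^\top BG_-=\cK_-^{-1}\big[(\cK_--\alpha I)^2/T+\cK_--\alpha I\big]\cK_-^{-1}\preceq I/T+\cK_-^{-1},
\]
and $\|G_-\|^2\le\|B^{-1}\|(1/T+\|\cK^{-1}\|)=O_*(1/T)$.
\end{proof}

\end{document}
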